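\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}} \medskip}
\newcommand{\proof}{\noindent {\bf Proof}.\ }
\newcommand{\cT}{\mathcal{T}}
\def\CC{\mathbb{C}}
\def\imp{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Price of Simultaneous Minimization \\ for Implication Systems and Definite Horn CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of an implication system, or of a definite Horn CNF, is commonly measured in six ways, among them the numbers of bodies, clauses, and literals. Five of the measures are known to be minimized by one and the same system. The number of literals is the exception. We ask how close a single system can come to all six minima.

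We show that on $n$ variables the best factor that can be guaranteed is $(\frac12+o(1))\ln n/\ln\ln n$, and that a constant suffices if the number of bodies is disregarded. For each fixed integer $k\geq 1$, allowing only $k$ times the minimum number of bodies costs a worst-case factor of $\Theta(n^{1/(2k-1)})$ in literals.

Clauses and literals can always be brought within a factor $1.807$ of their minima together, whereas general CNFs may require $\Omega(\sqrt n)$. If additive terms of $O(n)$ clauses and $O(n^2)$ literals are allowed, then the infimum of the achievable factors is exactly $e/(e-1)$. Moreover, one system is within a factor $4$ of the minimum for all nonnegative nondecreasing costs of clause length at once, and $4$ is best possible.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. For $B\subseteq V$ and $h\in V\setminus B$, the \emph{clause} $B\imp h$ requires its \emph{head} $h$ to be true whenever all variables of its \emph{body} $B$ are true. Clauses with a common body are written together as a \emph{rule} $B\imp H$. An \emph{implication system} is a set $\Phi=\{B_i\imp H_i\mid i\in[m]\}$ of rules with distinct bodies and nonempty sets of heads, where $[m]=\{1,\dots,m\}$. The Boolean functions represented by such systems are the \emph{definite Horn functions}.

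A function usually has many representations, and which one is shortest depends on what we count. For instance, the systems
\begin{align*}
\Phi'&=\{x\imp abc,\ \ pqr\imp x,\ \ tabc\imp pqr\},\\
\Phi''&=\{x\imp abc,\ \ pqr\imp x,\ \ tabc\imp x,\ \ tx\imp pqr\}
\end{align*}
are equivalent. The first has $3$ bodies, $7$ clauses and $25$ literals. The second takes a detour through the smaller body $tx$, and has $4$ bodies, $8$ clauses and $24$ literals. The following six measures are standard \cite{ADS86,BBCKM22,BCM26}:
\begin{itemize}
\item (B) bodies: $|\Phi|_B=m$,
\item (BA) body area: $|\Phi|_{BA}=\sum_i|B_i|$,
\item (C) clauses: $|\Phi|_C=\sum_i|H_i|$,
\item (TA) total area: $|\Phi|_{TA}=|\Phi|_{BA}+|\Phi|_C$,
\item (BC) bodies and clauses: $|\Phi|_{BC}=|\Phi|_B+|\Phi|_C$, and
\item (L) literals: $|\Phi|_L=\sum_i(|B_i|+1)|H_i|$.
\end{itemize}

Measure (B) can be minimized in polynomial time \cite{Maier80,ADS86,GD86}. Minimizing any of the others is NP-hard \cite{Maier80,ADS86,HK93}, and (C) and (L) are also hard to approximate \cite{BDMT10,BG14}. Approximation algorithms were given by Hammer and Kogan \cite{HK93}, by B\'erczi et al.\ \cite{BBCKM22} for key Horn functions, and recently by Boros, \v{C}epek and Makino \cite{BCM26} for (C).

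The last of these algorithms rests on the fact that some representation is both body-minimum and clause-minimum \cite{AN14,BB17}. More is true: by results of Maier \cite{Maier80} and of Adaricheva and Nation \cite{AN14}, one representation minimizes all of the first five measures (see also the survey \cite{Wild17}). This leaves out (L), and suggests a question: \emph{how close can one representation be to the minimum in all six measures?} We have not found this question in the literature, and the only bounds we know of are the immediate ones. As a clause has between $1$ and $n$ literals, the representation just mentioned is within a factor $n$ for (L). For the same reason, either a clause-minimum or a literal-minimum representation is within $\sqrt n$ for both (C) and (L).

In this paper we show that the answer is $(\frac12+o(1))\ln n/\ln\ln n$ (Theorem \ref{thm-main}). The growth is caused by the conflict between (B) and (L), since without (B) a factor $3.4$ suffices. For each fixed integer $k\geq1$, allowing only $k$ times the minimum number of bodies costs a worst-case factor $\Theta(n^{1/(2k-1)})$ in literals. Thus doubling the number of bodies reduces the loss from $\Theta(n)$ to $\Theta(n^{1/3})$.

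For the two CNF measures (C) and (L), a factor $1.807$ is always achievable. This fails badly for general CNFs, where $\sqrt n$ is the right order. We determine the whole trade-off curve between (C) and (L) up to additive terms of $O(n)$ clauses and $O(n^2)$ literals. Its symmetric point is $e/(e-1)\approx1.582$. Without additive terms we show only that the best constant lies between $e/(e-1)$ and $1.807$. We also prove that every literal-minimum system is within $1+\ln n$ of clause-minimum, and that one system is within a factor $4$ for all nonnegative nondecreasing costs of clause length. Both bounds are asymptotically tight. These are statements about which representations exist; they do not give new polynomial time approximation ratios.

Section 3 proves the two structural facts behind the upper bounds: bodies of one representation can be paired with heads of another, and any two representations can be mixed in nearly any proportion. Section 4 introduces the functions used for the lower bounds. Section 5 treats clauses and literals, and Section 6 treats all six measures. Several tools are borrowed. Splicing two optima at a threshold comes from bicriteria scheduling \cite{SW97,ARSY99}, and the factor $4$ from online bidding \cite{CKNY06}. Geometrically decreasing bodies and shortcuts to a smallest body appear in \cite{BBCKM22}. Our tags are a version of the amplification device of \cite{BDMT10,BG14}.

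\section{Preliminaries}

A set $X\subseteq V$ \emph{violates} $B\imp h$ if $B\subseteq X$ and $h\notin X$. It is \emph{$\Phi$-closed} if it violates no clause of $\Phi$. The smallest $\Phi$-closed superset of $S$ is denoted by $\CC_\Phi(S)$. It is computable in polynomial time, and $\Phi$ implies $B\imp h$ if and only if $h\in\CC_\Phi(B)$, see \cite{HK93}.

Throughout, $f$ is a definite Horn function on $n$ variables that is not identically true, and a \emph{representation} is an implication system for $f$. All representations have the same closed sets, called \emph{$f$-closed}, and the same closure operator $\CC$. We write $OPT_*$ for the minimum of measure $*$ over all representations, and say that $\Sigma$ is \emph{within a factor $\kappa$} for $*$ if $|\Sigma|_*\leq\kappa\, OPT_*$. The \emph{length} of $B\imp h$ is $w(B)=|B|+1\leq n$. We freely regard systems as sets of clauses.

For a representation $\Phi$ and an $f$-closed set $H$, let $\Phi_{\subsetneq H}$ consist of the rules of $\Phi$ whose bodies $B$ satisfy $\CC(B)\subsetneq H$.

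\begin{lemma}[{\cite[Lemma 3.1]{BCM26}}]\label{lem-lower}
If $\Phi$ and $\Psi$ are representations and $H$ is $f$-closed, then $\Phi_{\subsetneq H}$ and $\Psi_{\subsetneq H}$ are equivalent.\qed
\end{lemma}

\section{Exchange properties of representations}

Let us call a system $\Sigma$ \emph{valid} if $f$ implies all its clauses. A \emph{trap} of a valid system $\Sigma$ is an inclusion-minimal set that is $\Sigma$-closed but not $f$-closed. A valid system is a representation exactly when it has no trap. Note that a trap violates some clause of every representation. The following lemma is in the spirit of the exchange and saturation arguments of \cite{Maier80,AN14}.

\begin{lemma}\label{lem-trap}
Let $X$ be a trap of a valid system $\Sigma$, and let $B\imp h$ be implied by $f$ and violated by $X$. Then $\CC_\Sigma(B)=X$ and $\CC(B)=\CC(X)$. Furthermore, if $A\subseteq X$ and $\CC(A)=\CC(X)$, then $\Sigma\cup\{A\imp h\}$ is valid and implies $B\imp h$. In particular, $A$ can be the body of any clause implied by $f$ and violated by $X$.
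\end{lemma}
\proof
The set $\CC_\Sigma(B)\subseteq X$ is $\Sigma$-closed and violates $B\imp h$, so it equals $X$ by minimality. Hence $B\subseteq X\subseteq\CC(B)$, which gives $\CC(B)=\CC(X)$. The rest follows from $h\in\CC(X)=\CC(A)$ and $A\subseteq\CC_\Sigma(B)$.
\qed

We say that adding $A\imp h$ \emph{settles} $B\imp h$. Most of our constructions start from a valid system and settle clauses as long as there is a trap. No later trap violates a settled clause. Thus each clause is settled at most once, and the process ends with a representation. Given any representation $\Phi$, a trap can be found in polynomial time: by the lemma, the traps are the minimal sets among the closures $\CC_\Sigma(B)$, where $B\imp h$ ranges over the clauses of $\Phi$ not implied by $\Sigma$.

We shall need the following known result, and include a short proof to illustrate the method.

\begin{corollary}[\cite{Maier80,AN14}]\label{cor-five}
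Some representation is minimum for all of (B), (BA), (C), (TA) and (BC).
\end{corollary}
\proof
Let $\Theta_1$ and $\Theta_2$ be minimum for (B) and (BA), respectively, and start from the empty system. At a trap $X$, take violated rules of $\Theta_1$ and $\Theta_2$, and add $D\imp\CC(X)\setminus D$, where $D$ is the body of the latter. Both rules are now implied, so neither is chosen again. Hence the resulting representation $\Theta$ is minimum for (B) and (BA). Now start afresh, and settle clauses of a clause-minimum representation using bodies of $\Theta$. The result is minimum for (B), (BA) and (C), and therefore for (TA) and (BC).
\qed

\begin{lemma}\label{lem-threshold}
Given representations $\Phi,\Psi$ and a threshold $\tau\geq0$, we can compute in polynomial time a representation $\Sigma_\tau$ consisting of the clauses of $\Psi$ longer than $\tau$ and at most $|\Phi|_C$ clauses of length at most $\tau$.
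\end{lemma}
\proof
Start from the clauses of $\Psi$ longer than $\tau$. A trap violates a clause $B\imp h$ of $\Phi$, and also a clause of $\Psi$, whose body $A$ must have $w(A)\leq\tau$. Settle $B\imp h$ by adding $A\imp h$.
\qed

It is shown in \cite[Lemma 4.3]{BCM26} that all rules whose bodies have a given closure can be switched from one representation to another. Next we show that, at the price of a few extra rules, the switch can be made in small pieces. Consequently, the achievable pairs of clause and literal counts form an approximately convex region.

\begin{lemma}\label{lem-mix}
Let $\Phi,\Psi$ be representations, $t\in[0,1]$ and $\eta>0$. Put $E_*=|\Phi|_*+|\Psi|_*$. Then some representation $\Sigma$ satisfies
\begin{align*}
|\Sigma|_C&\leq t|\Phi|_C+(1-t)|\Psi|_C+6\eta E_C+2n/\eta,\\
|\Sigma|_L&\leq t|\Phi|_L+(1-t)|\Psi|_L+6\eta E_L+2n^2/\eta.
\end{align*}
\end{lemma}
\proof
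If $E_C\leq2n/\eta$, take $\Sigma=\Phi$. Otherwise, let $E$ be the disjoint union of the clause sets of $\Phi$ and $\Psi$, and give a clause with body $B$ the \emph{mass} $1/E_C+w(B)/E_L$. Every clause has mass at most $\eta$, and the total mass is $2$.

\emph{Clusters.} Suppose that all bodies in $S\subseteq E$ have the same closure $H$, and put $\Phi_S=\Phi_{\subsetneq H}\cup(S\cap\Phi)$. We call $S$ a \emph{cluster} if one of its bodies, designated as the \emph{sink} $b(S)$, is contained in $\CC_{\Phi_S}(B)$ for every body $B$ in $S$. The cluster is \emph{complete} if $\CC_{\Phi_S}(b(S))=H$. It is \emph{small} if its mass is at most $\eta$, and \emph{large} otherwise.

Consider a partition of $E$ into clusters. If $S$ is not complete, then $\CC_{\Phi_S}(b(S))\subsetneq H$ is not $f$-closed, so it violates a clause of $\Phi$. This clause is not in $\Phi_S$. Hence its body has closure $H$, and it belongs to another cluster $S'$. We say that $S$ \emph{points to} $S'$. In this case $S\cup S'$ is a cluster with sink $b(S')$.

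Start with singletons, and merge two small clusters whenever one points to the other. At the end all clusters have mass at most $2\eta$, and fewer than $2/\eta$ are large. Every small incomplete cluster points to a large one; we fix one such cluster as its \emph{parent}.

\emph{Switching.} Select any set of clusters that contains the parents of its members. Let $\Sigma$ consist of the $\Phi$-clauses of the selected clusters, the $\Psi$-clauses of the other clusters, and the extra rule $b(S)\imp\CC(b(S))\setminus b(S)$ for every large cluster $S$. The extra rules contribute at most $2n/\eta$ clauses and $2n^2/\eta$ literals.

Clearly $\Sigma$ is valid. We show that it implies every clause $B\imp h$ of $\Psi$, by induction on the size of $H=\CC(B)$. By the induction hypothesis and Lemma \ref{lem-lower}, $\Sigma$ implies $\Phi_{\subsetneq H}$. If the cluster $S$ of the clause is not selected, then the clause is in $\Sigma$. Otherwise $\Sigma$ implies $\Phi_S$, so $b(S)\subseteq\CC_\Sigma(B)$. If $S$ is complete or large, this gives $\CC_\Sigma(B)=H$. If not, then $\CC_\Sigma(B)$ contains a body of the parent of $S$. The parent is selected and large, so again $\CC_\Sigma(B)=H$. Thus $\Sigma$ is a representation.

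\emph{Selection.} Let $d(S)\in\mathbb{R}^2$ have the coordinates $(|S\cap\Phi|_*-|S\cap\Psi|_*)/E_*$ for $*\in\{C,L\}$. Both have absolute value at most $2\eta$. It remains to find a selection whose $d$-sum is within $6\eta$ of $t\sum_S d(S)$ in each coordinate.

In a linear combination of plane vectors with coefficients in $[0,1]$, the coefficients can be changed within $[0,1]$ so that the sum is preserved and at most two are fractional: take a vertex of the polytope of all such coefficient vectors. Group each large cluster with its children, and let each small complete cluster form a group by itself. Apply the above fact to the $d$-sums of the groups, starting from the coefficients $t$, and give each cluster the coefficient of its group. In the at most two fractional groups, raise the coefficient of the large cluster, if any, to $1$. This causes an error of at most $4\eta$. The clusters that are still fractional are small and can now be selected freely. Apply the fact to them, and round the last two coefficients to the nearest integers, with a further error of at most $2\eta$.
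\qed

\section{Ladder functions}

All our lower bounds for Horn functions come from one generalization of the introductory example. Let $K_1,\dots,K_M$ be distinct nonempty sets, and $K_0=\emptyset$. Let $U_1,\dots,U_M$ be pairwise disjoint, possibly empty sets that are disjoint from all $K_j$. Put
\[
U_{>j}=\bigcup_{i>j}U_i,\qquad u_j=|U_{>j}|,\qquad U=U_{>0},\qquad W=U\cup K_1\cup\dots\cup K_M.
\]
Let $\cT$ be a family of $N$ sets of a common size $d\geq1$, called \emph{tags}, which are disjoint from $W$. The \emph{ladder function} of these data is represented by
\[
\Gamma\cup\{T\cup U\imp K_M\mid T\in\cT\},\quad\text{where}\quad\Gamma=\{K_j\imp(K_{j-1}\cup U_j)\setminus K_j\mid j\in[M]\}.
\]
Rules without heads are omitted. A \emph{$T$-rule} or \emph{$T$-clause} is one whose body $B$ satisfies $B\setminus W=T$. A \emph{route} is a sequence of integers $0=j_0<j_1<\dots<j_s=M$.

\begin{lemma}\label{lem-ladder}
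Let $f$ be a ladder function.
\begin{itemize}
\item[(a)] For every route, $f$ is represented by $\Gamma$ together with the rules
\[
T\cup K_{j_{i-1}}\cup U_{>j_{i-1}}\imp K_{j_i}\setminus K_{j_{i-1}},\qquad T\in\cT,\ i\in[s].
\]
\item[(b)] For every representation $\Sigma$ and tag $T$ there is a route such that, for each $i\in[s]$, every variable of $K_{j_i}\setminus(K_0\cup\dots\cup K_{j_{i-1}})$ is the head of a $T$-clause of $\Sigma$ whose body contains $U_{>j_{i-1}}$. If the sets $K_j$ are pairwise disjoint, then $\Sigma$ also has at least $s$ $T$-rules.
\end{itemize}
\end{lemma}
\proof
The $\Gamma$-closure of $K_j$ contains $K_i\cup U_i$ for all $i\leq j$. Hence the bodies in (a) have closure $T\cup W$, and the rules are valid. They also derive $K_M$ from $T\cup U$, which proves (a).

For (b), let the \emph{level} of a set $Z$ be the largest $j$ with $K_j\subseteq Z$. Start with $Z=T\cup U$, which has level $0$. While the level is below $M$, add to $Z$ the heads of a violated rule of $\Gamma$ if there is one, and the heads of a violated rule of $\Sigma$ otherwise. The set $Z$ stays inside $T\cup W$, and its successive distinct levels form a route.

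Suppose that a rule of $\Sigma$ with body $B$ is used at level $j$. Then $Z$ is $\Gamma$-closed, so $\CC_\Gamma(B)\subseteq Z$, and $\CC_\Gamma(B)$ is not $f$-closed. As $T$ is the only tag in $Z$, it follows that $\CC_\Gamma(B)\supseteq T\cup U$. In $\Gamma$, variables of $T$ are never heads, and variables of $U_i$ with $i>j$ are heads only for the body $K_i\not\subseteq Z$. Therefore $B\supseteq T\cup U_{>j}$.

A variable of $K_{j_i}\setminus(K_0\cup\dots\cup K_{j_{i-1}})$ enters $Z$ in a step made at level at most $j_{i-1}$. No rule of $\Gamma$ can add it at such a level, which proves the first claim. If the sets $K_j$ are disjoint, then rules of $\Gamma$ never raise the level. As no rule is used twice, the second claim follows.
\qed

A ladder is \emph{nested} if $M=J+1$, $K_j=\{x_1,\dots,x_j\}$ for $j\leq J$, and $K_M$ consists of $p$ further variables. Here $u_0\geq\dots\geq u_J\geq0$ can be any integers. The system $\Gamma$ then has at most $u_0+J$ clauses, each of length at most $J+p+1$. Applying (a) to the shortest and the longest route, and (b) with $j=j_{s-1}$, we obtain the following.

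\begin{corollary}\label{cor-nested}
For a nested ladder we have $OPT_C\leq pN+|\Gamma|_C$ and
\[
OPT_L\leq N\Big(\sum_{i<J}u_i+pu_J+(J+p)(J+d+1)\Big)+|\Gamma|_L.
\]
For every representation and tag $T$ there is a $j\in\{0,\dots,J\}$ such that there are at least $j+p$ $T$-clauses, of total length at least $\sum_{i<j}(u_i+1)+p(u_j+1)$.\qed
\end{corollary}

\section{Clauses versus literals}

For a representation $\Psi$, let $a(\tau)$ be the number and $g(\tau)$ the total length of its clauses longer than $\tau$. With $c=|\Phi|_C$, Lemma \ref{lem-threshold} gives
\begin{equation}\label{eq-tau}
|\Sigma_\tau|_C\leq c+a(\tau)\qquad\text{and}\qquad|\Sigma_\tau|_L\leq c\tau+g(\tau).
\end{equation}
Replacing $\tau$ by $\min\{\lfloor\tau\rfloor,n\}$ increases neither bound, so only the thresholds $0,\dots,n$ matter. Choosing the best one yields the same curve that Aslam et al.\ \cite{ARSY99} found for scheduling.

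\begin{theorem}\label{thm-absolute}
Let $\beta>1$ be fixed. From any representations $\Phi,\Psi$ we can compute in polynomial time a representation $\Sigma$ with
\[
|\Sigma|_C\leq\Big(1+\ln\frac{\beta}{\beta-1}\Big)|\Phi|_C\qquad\text{and}\qquad|\Sigma|_L\leq\beta|\Psi|_L.
\]
In particular, some representation is within a factor $1.807$ for both (C) and (L).
\end{theorem}
\proof
Put $\ell=|\Psi|_L$ and $\sigma=\beta\ell/c$. Let $\tau$ be the largest real number with $g(\tau)\leq c(\sigma-\tau)$. Since $g$ is nonincreasing and $0\leq g\leq\ell$, this number exists and $(\beta-1)\ell/c\leq\tau\leq\sigma$. By \eqref{eq-tau} we have $|\Sigma_\tau|_L\leq\beta\ell$. Summing the identity $1=w/\tau-\int_\tau^w ws^{-2}\,ds$ over the clauses of $\Psi$ of length $w>\tau$, we get
\[
a(\tau)=\frac{g(\tau)}{\tau}-\int_\tau^\infty\frac{g(s)}{s^2}\,ds
\leq\frac{c(\sigma-\tau)}{\tau}-\int_\tau^\sigma\frac{c(\sigma-s)}{s^2}\,ds
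=c\ln\frac\sigma\tau\leq c\ln\frac\beta{\beta-1}.
\]
For the last claim take $\beta=1.807$, with $\Phi$ clause-minimum and $\Psi$ literal-minimum.
\qed

Lemma \ref{lem-mix} lets us use different thresholds in different parts of a system. This gives a better curve, which is exact up to additive terms. It passes through $\alpha=\beta=e/(e-1)$.

\begin{theorem}\label{thm-curve}
Let $\beta>1$ and $\alpha=\beta\ln\frac\beta{\beta-1}$.
\begin{itemize}
\item[(a)] For $0<\varepsilon\leq1$, every definite Horn function has a representation $\Sigma$ with
\[
|\Sigma|_C\leq(1+\varepsilon)\alpha\,OPT_C+\frac{24n}{\varepsilon^2},\qquad
|\Sigma|_L\leq(1+\varepsilon)\beta\,OPT_L+\frac{24n^2}{\varepsilon^2}.
\]
\item[(b)] For $0<\alpha'<\alpha$ and any integer $b\geq0$, there are definite Horn functions with arbitrarily large $n$ that have no representation satisfying both $|\Sigma|_C\leq\alpha'OPT_C+n^b$ and $|\Sigma|_L\leq\beta\,OPT_L+n^b$.
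\end{itemize}
\end{theorem}
\proof
(a) Choose $\Phi,\Psi$ with $c=|\Phi|_C=OPT_C$ and $\ell=|\Psi|_L=OPT_L$, and put $P(\tau)=(c+a(\tau),\,c\tau+g(\tau))$. Given $\lambda>0$, draw $\tau$ from $[0,\lambda/(\beta-1)]$ with distribution function $\beta s/(s+\lambda)$. Then
\[
\mathbb{E}\,\tau=\int_0^{\lambda/(\beta-1)}\Big(1-\frac{\beta s}{s+\lambda}\Big)ds=\lambda(\alpha-1).
\]
A clause of $\Psi$ of length $w$ contributes $(\lambda+w)\Pr(\tau<w)\leq\beta w$ to the expectation of $\lambda a(\tau)+g(\tau)$. So for every $\lambda>0$ some $\tau\in\{0,\dots,n\}$ satisfies
\[
(\lambda,1)\cdot P(\tau)\leq\lambda c+\lambda(\alpha-1)c+\beta\ell=(\lambda,1)\cdot(\alpha c,\beta\ell).
\]
It follows that the convex hull of $P(0),\dots,P(n)$ contains a point that is coordinatewise at most $(\alpha c,\beta\ell)$. Indeed, otherwise there is a strictly separating linear functional with nonnegative coefficients, and a small perturbation makes both of them positive. Moving this point down to the boundary of the hull, we find $\tau_1,\tau_2$ and $t\in[0,\frac12]$ with
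\[
tP(\tau_1)+(1-t)P(\tau_2)\leq(\alpha c,\beta\ell).
\]
If $t\leq\varepsilon/2$, then $P(\tau_2)\leq(1+\varepsilon)(\alpha c,\beta\ell)$, and we take $\Sigma_{\tau_2}$. Otherwise $P(\tau_1)+P(\tau_2)\leq\frac2\varepsilon(\alpha c,\beta\ell)$, and we apply Lemma \ref{lem-mix} to $\Sigma_{\tau_1}$ and $\Sigma_{\tau_2}$ with $\eta=\varepsilon^2/12$.

(b) Put $d=b+1$. For an integer $p\geq2$ let $\theta=1-1/p$, $J=\lceil p\ln\frac\beta{\beta-1}\rceil$ and $z=\theta^{-J}$. As $p\to\infty$ we have $z\to\beta/(\beta-1)$, and so $z-\beta(z-1-J/p)\to\alpha$. Thus we can fix $p$, and then a large multiple $\lambda$ of $(p-1)^J$, such that
\begin{equation}\label{eq-z}
z>\alpha'+\beta\Big(z-1-\frac Jp+\frac{(J+p)(J+d+1)}{\lambda p}\Big).
\end{equation}
Take the nested ladder with $u_j=\lambda(z\theta^j-1)$ for $0\leq j\leq J$. These numbers are integers, with $u_J=0$ and $\sum_{i<J}u_i=\lambda(p(z-1)-J)$. Let the tags be all $d$-subsets of a growing set. Then $N=\Theta(n^d)$, while $\Gamma$ is fixed.

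By Corollary \ref{cor-nested}, in every representation $\Sigma$ each tag contributes at least
\[
\sum_{i<j}\lambda z\theta^i+p\lambda z\theta^j=\lambda zp
\]
to $\lambda|\Sigma|_C+|\Sigma|_L$. The same corollary shows that $\lambda(\alpha'OPT_C+n^b)+\beta\,OPT_L+n^b$, divided by $\lambda pN$, is at most the right-hand side of \eqref{eq-z} plus $o(1)$. The claim follows for large $n$.
\qed

At one end of the curve, we can ask what happens if literals are minimized exactly.

\begin{theorem}\label{thm-log}
Every literal-minimum representation is within a factor $1+\ln n$ for (C). For every $\varepsilon>0$ and all large $n$, there is a definite Horn function all of whose literal-minimum representations have at least $(1-\varepsilon)\ln n\cdot OPT_C$ clauses.
\end{theorem}
\proof
Let $\Psi$ be literal-minimum, let $c=OPT_C$, and let $F_i$ be the total length of the clauses of $\Psi$ of length at most $i$. Since $|\Psi|_L\leq|\Sigma_i|_L$, inequality \eqref{eq-tau} gives $F_i\leq ci$. Therefore
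\[
|\Psi|_C=\sum_{i=1}^n\frac{F_i-F_{i-1}}i=\frac{F_n}n+\sum_{i=1}^{n-1}\frac{F_i}{i(i+1)}\leq c(1+\ln n).
\]

For the lower bound, fix $p\geq3$, and put $\theta=1-1/(p-1)$, $Q=\lfloor n/\ln n\rfloor$ and $J=\lceil(p-1)\ln Q\rceil$, so that $Q\theta^J\leq1$. Take the nested ladder with $u_j=\lfloor Q\theta^j\rfloor$ and with $N=n-|W|=(1-o(1))n$ one-element tags. Then $\Gamma$ has $o(n)$ clauses and $O(n)$ literals. Note that
\[
\sum_{i<j}Q\theta^i+pQ\theta^j=(p-1)Q+Q\theta^j.
\]
Thus Corollary \ref{cor-nested} gives $OPT_C\leq(p+o(1))N$ and $OPT_L\leq N((p-1)Q+O(\ln^2n))$. In a literal-minimum representation, the indices $j$ supplied by the corollary must therefore make the average of $Q\theta^j$ over all tags $O(\ln^2n)$. By convexity, the average of $j$ is at least $(1-o(1))\ln n/\ln(1/\theta)\geq(1-o(1))(p-2)\ln n$. Each tag has at least $j$ clauses, so it suffices to choose $p>2/\varepsilon$.
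\qed

Measures (C) and (L) charge $1$ and $w$, respectively, for a clause of length $w$. More generally, for a nonnegative nondecreasing function $\gamma$, let the \emph{$\gamma$-cost} of a system be the sum of $\gamma(w(B))$ over its clauses $B\imp h$.

\begin{theorem}\label{thm-four}
Every definite Horn function has a representation whose $\gamma$-cost is at most $4$ times the minimum, simultaneously for all nonnegative nondecreasing $\gamma$. The constant $4$ cannot be decreased.
\end{theorem}
\proof
Let $\mu(t)$ be the minimum number of clauses longer than $t$ in a representation. Every $\gamma$-cost is a nonnegative combination of the numbers of clauses longer than $t$, for $t=0,\dots,n$. So it suffices to find a representation with at most $4\mu(t)$ clauses longer than $t$, for every $t$.

For $i\geq0$ let $t_i$ be the least integer $t\geq0$ with $\mu(t)<2^i$, and let $\Psi_i$ attain $\mu(t_i)$. Then $t_0\geq t_1\geq\cdots$, and $t_I=0$ for some $I$. Call a clause of $\Psi_i$ \emph{long} if it is longer than $t_i$. No clause of $\Psi_0$ is long, and all clauses of $\Psi_I$ are long.

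Start from the empty system. At a trap, choose a violated clause $B_i\imp h_i$ of $\Psi_i$ for each $i\leq I$. Let $j\geq1$ be the first index for which the chosen clause is long, and settle this clause by adding $B_{j-1}\imp h_j$. We say that the added clause has type $j$. There are fewer than $2^j$ clauses of type $j$, and their lengths are at most $t_{j-1}$. If $\mu(t)=0$, then $t\geq t_0$, and no added clause is longer than $t$. If $2^{i-1}\leq\mu(t)<2^i$, then $t\geq t_i$, so the clauses longer than $t$ have types at most $i$. Their number is below $2^{i+1}\leq4\mu(t)$.

For optimality we use the lower bound for online bidding \cite[Theorem 4(b)]{CKNY06}. In our terms, it states that for every $\kappa<4$ there is an $M$ such that every route $0=j_0<\dots<j_s=M$ has an index $i$ with $j_1+\dots+j_i>\kappa(j_{i-1}+1)$. Take the ladder with disjoint sets $K_j$, $|K_j|=j$, $|U_j|=M$, and a single one-element tag. For $j\in[M]$, Lemma \ref{lem-ladder}(a) applied to the route with elements $\{0,j,M\}$ shows that $\mu(u_j+M+1)\leq j$. Given any representation, take its route from Lemma \ref{lem-ladder}(b), choose $i$ as above, and put $j=j_{i-1}+1$. Every variable of $K_{j_1}\cup\dots\cup K_{j_i}$ is the head of a clause of length at least $u_{j-1}+2=u_j+M+2$. So more than $\kappa j$ clauses are longer than $u_j+M+1$.
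\qed

We close this section by showing that no constant factor is possible for arbitrary Boolean functions.

\begin{theorem}\label{thm-general}
There are Boolean functions on $n$ variables for which every CNF exceeds the minimum number of clauses or the minimum number of literals by a factor $\Omega(\sqrt n)$.
\end{theorem}
\proof
By negation we may work with DNFs. Take variables $x_1,\dots,x_p$ and $y_1,\dots,y_s$, where $p=\lfloor n/3\rfloor$ and $s=\lfloor\sqrt n\rfloor$, and put $P=\bigwedge_ix_i$. Let $T$ range over the $N=\Theta(n^2)$ conjunctions of two of the remaining variables. Define
\[
G=\Big(P\wedge\bigwedge_j\bar y_j\Big)\vee\bigvee_{i,j}\bar x_iy_j,\qquad
F=G\vee\bigvee_TTP=G\vee\bigvee_{T,j}Ty_j.
\]
The first DNF of $F$ has $O(N)$ terms, and the second has $O(sN)$ literals.

Consider the true point of $F$ whose true variables are $x_1,\dots,x_p$, $y_j$, and the two variables of $T$. An implicant covering it contains $T$, so different $T$ require different implicants. An implicant covering two such points with the same $T$ has no positive $y$-literal. Hence it contains every $x_i$, since $F$ is false when $x_i$ and all $y_j$ are false. Thus each $T$ requires $s$ terms or $p$ literals, and every DNF has at least $sN/2$ terms or at least $pN/2$ literals.
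\qed

\section{Simultaneous minimization of all measures}

It remains to control the bodies. Let $\Theta$ and $\Psi$ be representations, where we think of $\Theta$ as having few and small bodies, and of $\Psi$ as having few clauses and literals. Let $k\geq1$ be an integer, and let $r>1$ satisfy $r^{2k-1}\geq n$.

\subsection*{A procedure for reducing the number of bodies}

For a body $D$ of $\Theta$, let $R_D$ be a smallest set among $D$ and the bodies of $\Psi$ with closure $\CC(D)$. We call $D$ \emph{deep} if $w(D)>r^kw(R_D)$. In that case $r^k<n$, so $k\geq2$, and
\begin{equation}\label{eq-deep}
w(R_D)<n/r^k\leq r^{k-1}.
\end{equation}
The procedure keeps a representative $A_D$ for each $D$, and replaces it only by a much smaller one. For a deep $D$ this could happen too often. However, by \eqref{eq-deep} the set $R_D$ is then so small that we can afford to derive it directly. A counter $i_D$ records the number of representatives used, and we say that $D$ is \emph{waiting} while it is deep and $i_D=k-1$.

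\begin{center}
\fbox{\parbox{0.92\textwidth}{\small
\centerline{\sc Body Reduction}
\smallskip
{\bf Start:} Let $\Sigma=\emptyset$. For each body $D$ of $\Theta$ let $A_D=D$ and $i_D=1$. Repeat Steps 1--4 as long as $\Sigma$ has a trap $X$, and then output $\Sigma$.\\[3pt]
{\bf Step 1:} Choose a clause of $\Theta$, with body $D$, and a clause $B\imp h$ of $\Psi$, both violated by $X$.\\[3pt]
{\bf Step 2:} If $D$ is not waiting and $w(A_D)>r\,w(B)$, set $A_D=B$ and increase $i_D$ by one.\\[3pt]
{\bf Step 3:} Add $A_D\imp h$ to $\Sigma$.\\[3pt]
{\bf Step 4:} If $D$ is waiting and Step 3 has been executed $w(R_D)$ times for $D$ since it began to wait, add $A_D\imp R_D\setminus A_D$ to $\Sigma$, and then set $A_D=R_D$ and $i_D=k$.
}}
\end{center}

\begin{lemma}\label{lem-procedure}
The procedure outputs a representation $\Sigma$ with
\begin{align*}
|\Sigma|_B&\leq k|\Theta|_B,&|\Sigma|_{BA}&\leq\tfrac r{r-1}|\Theta|_{BA},\\
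|\Sigma|_C&\leq2|\Psi|_C,&|\Sigma|_L&\leq r|\Psi|_L+2r(|\Theta|_B+|\Theta|_{BA}).
\end{align*}
If $r^k\geq n$, then even $|\Sigma|_C\leq|\Psi|_C$ and $|\Sigma|_L\leq r|\Psi|_L$.
\end{lemma}
\proof
Throughout the procedure $\Sigma$ is valid, $A_D\subseteq\CC_\Sigma(D)$, and $\CC(A_D)=\CC(D)$. Indeed, in Step 1 we have $\CC_\Sigma(D)=X$ and $\CC(D)=\CC(X)=\CC(B)$ by Lemma \ref{lem-trap}. So Step 2 preserves these properties, and Step 3 adds a valid clause that settles $B\imp h$. Step 4 preserves them because $\CC(R_D)=\CC(D)$. In particular, different iterations use different clauses of $\Psi$, and the output is a representation.

By the tests in Step 2 and the definitions of $R_D$ and of deep bodies, we always have
\begin{equation}\label{eq-rep}
w(R_D)\leq w(A_D)\leq w(D)/r^{i_D-1},
\end{equation}
and the second inequality is strict if $i_D\geq2$. If $D$ is not deep, this forces $i_D\leq k$. If $D$ is deep, then $i_D$ can reach $k$ only in Step 4, after which $A_D=R_D$ is never replaced. Every body of $\Sigma$ is a representative, so $|\Sigma|_B\leq k|\Theta|_B$. Also, \eqref{eq-rep} implies $|A_D|\leq|D|/r^{i_D-1}$, and summing the geometric series bounds the body area.

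Step 3 adds at most $|\Psi|_C$ clauses, and for each $D$ Step 4 adds no more clauses than Step 3 did. If $D$ is not waiting in Step 3, then the added clause has length at most $r\,w(B)$. Such clauses have at most $r|\Psi|_L$ literals in total. While $D$ is waiting, Steps 3 and 4 add at most $2w(R_D)$ clauses for it, each of length at most $w(D)/r^{k-2}$. By \eqref{eq-deep} they have at most $2r\,w(D)$ literals, and $\sum_Dw(D)=|\Theta|_B+|\Theta|_{BA}$. Finally, if $r^k\geq n$, then no body is deep.
\qed

\begin{theorem}\label{thm-upper}
Every definite Horn function on $n$ variables has
\begin{itemize}
\item[(a)] a representation within a factor $3.4$ for all measures except (B), and
\item[(b)] for each integer $k\geq1$, a representation within a factor $k$ for (B), within $8n^{1/(2k-1)}$ for (L), and within $7$ for the other four measures.
\end{itemize}
\end{theorem}
\proof
Take $\Theta$ from Corollary \ref{cor-five}. By Theorem \ref{thm-absolute} with $\beta=2$, take $\Psi$ with $|\Psi|_C\leq1.7\,OPT_C$ and $|\Psi|_L\leq2\,OPT_L$. Every system satisfies $|\Sigma|_{BC}\leq2|\Sigma|_C$ and $|\Sigma|_B+|\Sigma|_{BA}\leq|\Sigma|_L$. The latter gives $|\Theta|_B+|\Theta|_{BA}\leq OPT_L$.

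For (a), apply Lemma \ref{lem-procedure} with $r=3/2$ and $k$ so large that $r^k\geq n$. The factors are $1.7$ for (C), $3$ for (BA), (TA) and (L), and $3.4$ for (BC). For (b), use $r=\max\{2,n^{1/(2k-1)}\}$. The factors are $k$ for (B), $2$ for (BA), $3.4$ for (C) and (TA), $6.8$ for (BC), and $4r$ for (L).
\qed

\subsection*{Matching lower bounds}

\begin{lemma}\label{lem-bodies}
Let $M,q\geq2$ be integers and $n\geq9q^{2M-3}$. There is a definite Horn function on $n$ variables such that, for $1\leq\kappa\leq M-1$, every representation with $|\Sigma|_B\leq\kappa\,OPT_B$ has
\[
|\Sigma|_L\geq\frac{q(M-\kappa)}{10M}\,OPT_L.
\]
\end{lemma}
\proof
Put $Q=q^{2M-3}$. Take the ladder with pairwise disjoint sets $K_j$ of sizes $q^{j-1}$, with $u_j=Q/q^j$ for $0\leq j<M$, and with $N=n-|W|$ one-element tags. Since $\sum_j|K_j|\leq2Q$, we have $|W|\leq3Q$ and $N\geq6Q\geq2M^2$. Moreover $OPT_B\leq N+M$ and $|\Gamma|_L\leq\sum_j2|K_j||W|\leq12Q^2\leq2QN$.

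Consider the route $0,1,\dots,M$ in Lemma \ref{lem-ladder}(a). For $j<M$ we have $|K_j|\leq u_j$. Hence the $T$-rule with heads $K_{j+1}$ has $q^j$ clauses of length $2+|K_j|+u_j\leq4u_j$, and so
\[
OPT_L\leq4MQN+2QN\leq5MQN.
\]

Now let $\Sigma$ have $m_T$ $T$-rules, and take the route of $T$ from Lemma \ref{lem-ladder}(b). Put $\delta_i=j_i-j_{i-1}$. Using $q^{\delta-1}\geq q(\delta-1)$ for integers $\delta\geq1$, the number of literals in the $T$-clauses is at least
\[
\sum_{i=1}^s|K_{j_i}|\,u_{j_{i-1}}=Q\sum_{i=1}^sq^{\delta_i-1}\geq Qq(M-s)\geq Qq(M-m_T).
\]
Since $\sum_Tm_T\leq\kappa(N+M)\leq(\kappa+\frac12)N$, we get $|\Sigma|_L\geq QqN(M-\kappa-\frac12)\geq QqN(M-\kappa)/2$.
\qed

\begin{corollary}\label{cor-exponent}
Fix an integer $k\geq1$. In the worst case over definite Horn functions on $n$ variables, the least number of literals in a representation with at most $k\cdot OPT_B$ bodies is $\Theta(n^{1/(2k-1)})\cdot OPT_L$.
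\end{corollary}
\proof
Use Theorem \ref{thm-upper}(b), and Lemma \ref{lem-bodies} with $M=k+1$, $\kappa=k$ and $q=\lfloor(n/9)^{1/(2k-1)}\rfloor$.
\qed

We can now answer the question of the introduction.

\begin{theorem}\label{thm-main}
Let $\rho(n)$ be the least number such that every definite Horn function on $n$ variables has one representation within a factor $\rho(n)$ for all six measures. Then
\[
\rho(n)=\Big(\frac12+o(1)\Big)\frac{\ln n}{\ln\ln n}.
\]
The same asymptotic formula holds for the two measures (B) and (L) alone.
\end{theorem}
\proof
Fix $0<\varepsilon<1/2$, put $\Lambda=\ln n/\ln\ln n$, and let $n$ be large. For $k=\lceil(\frac12+\varepsilon)\Lambda\rceil$ we have
\[
n^{1/(2k-1)}=(\ln n)^{1/(1+2\varepsilon)+o(1)}=o(k).
\]
Hence Theorem \ref{thm-upper}(b) gives $\rho(n)\leq k$.

Conversely, let $M=\lfloor(\frac12-\varepsilon)\Lambda\rfloor$, $q=\lceil10M/\varepsilon\rceil$ and $\kappa=(1-\varepsilon)M$. Then $9q^{2M-3}=n^{1-2\varepsilon+o(1)}\leq n$ and $1\leq\kappa\leq M-1$. Every representation of the function from Lemma \ref{lem-bodies} has more than $\kappa\,OPT_B$ bodies or at least $M\cdot OPT_L$ literals. Thus no factor below $(1-\varepsilon)M$ is achievable, even for (B) and (L) alone. Letting $\varepsilon\to0$ completes the proof.
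\qed

\end{document}
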